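# A Simpler Fairlet Decomposition for Fair Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit correlation clustering with $C$ vertex colors, where no color may occupy more than an $\alpha$-fraction of a cluster. Mettanant, Supeesun, and Fakcharoenphol approximated the median-cost fairlet decomposition within $4/3$ for $\alpha=1/2$ and within $2$ for $\alpha=1/C$. From these bounds they derived clustering ratios of $173.59$ and $40.96C+4.12$. This paper gives a short proof of all four bounds from one averaging inequality for stars. For $\alpha=1/2$, a cheapest cover by stars with distinct colors replaces the analysis of 2-factors. To obtain a fair clustering, we start from an unconstrained one and move each fairlet into the cluster of one of its members. The simpler argument also lowers the clustering ratios to $10.73$ and $14.06$, for any number of colors.

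**Keywords:** Fairness, Correlation Clustering, Fairlet Decomposition

## 1. INTRODUCTION

A clustering that follows similarity alone may represent population groups very unevenly. Fair clustering prevents this by constraining the composition of every cluster. This section recalls the graph version of the problem and the known guarantees, and then explains what we simplify.

### 1.1 Correlation clustering

In the problem of Bansal, Blum, and Chawla [1], each pair of vertices is labeled positive or negative. A partition of the vertices *disagrees* with a positive pair that it separates and with a negative pair that it keeps together. The task is to minimize the number of disagreements.

### 1.2 Fair clustering and fairlet decomposition

Chierichetti, Kumar, Lattanzi, and Vassilvitskii [2] proposed building fair clusters out of small fair sets called *fairlets*. Ahmadian, Epasto, Kumar, and Mahdian [3] carried this idea over to correlation clustering by choosing fairlets of small *median cost*. Mettanant, Supeesun, and Fakcharoenphol [4] improved the choice of fairlets. Their main result consists of the four ratios in the third column below.

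| Problem | $\alpha$ | Ratio in [4] | Ratio proved here |
|---|---|---|---|
| Median-cost decomposition | $1/2$ | $4/3$ (Theorem 3) | $4/3$ |
| Median-cost decomposition | $1/C$ | $2$ (Theorem 4) | $2-2/C$ |
| Fair correlation clustering | $1/2$ | $173.59$ (Corollary 1) | $10.73$ |
| Fair correlation clustering | $1/C$ | $40.96C+4.12$ (Corollary 2) | $14.06$ |

### 1.3 Overview of our contribution

The proof rests on an elementary fact. A star on $k$ points, centered at a random one of them, has expected weight at most $2(1-1/k)$ times their median cost. We use this fact three times.

- With $k\le3$, it gives the ratio $4/3$ directly, because a cheapest cover by stars with distinct colors can be found with one matching. The 2-factor, the parity cases, and the three path covers of [4] are not needed.
- With $k=C$, it gives the ratio $2-2/C$. This step is essentially known [5].
- It bounds the price of moving a fairlet into the cluster of its best member. This replaces the reduction that [4] imports from [3], which involves a second cost function on fairlets, a contracted weighted graph, and six lemmas.

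We use two outside results, neither of which concerns fairness: weighted matching, and an approximation algorithm for unconstrained correlation clustering.

Section 2 gives the definitions and the averaging inequality. Section 3 proves the four bounds. Section 4 recovers the clustering guarantee of [4] for proportional fairness. The Appendix, on which nothing else depends, gives a second short proof of the ratio $4/3$ that needs only bipartite matching.

### 1.4 Related works

The embedding in Section 3.3, the bound (2) there, and the round-robin argument in Section 2.2 come from [3]. For equally represented colors, Böhm, Fazzone, Leonardi, and Schwiegelshohn [5] had already matched all colors to the best one and analyzed this by averaging. Section 3.2 follows them.

Li, Yi, and Zhang [6] used spanning forests of stars with distinct colors for a bottleneck objective. Our matching construction is a variant of Tutte's gadget for degree constraints [7]. The much heavier simplex matching algorithm of Anshelevich and Karagiozova [8] also applies to partitions into pairs and triples with median costs. We do not use it.

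Ahmadi, Galhotra, Saha, and Schwartz [9] cluster one color and let the other vertices follow their matched partners. This gives a ratio of $O(C^2)$ for $\alpha=1/C$. Chakraborty, Chatterjee, Das, and Nguyen [10] repair an unconstrained clustering and obtain $O(C^{1.6}\log^{2.81}C)$. Our reduction combines these two ideas and selects the leader separately in each fairlet. Exchange arguments that keep vertices with similar neighborhoods together also appear in preclustering [11]. We know of no earlier ratio independent of $C$ for $\alpha=1/C$.

## 2. DEFINITIONS AND FRAMEWORK

### 2.1 Fair correlation clustering

The input is a complete graph on a set $V$ of $n$ vertices, with each edge positive or negative. Each vertex $v$ has a color $c(v)\in\{1,\dots,C\}$, where $C\ge2$ and every color occurs. For a partition $\mathcal K$ of $V$, let $\mathrm{COST}(\mathcal K)$ be its number of disagreements.

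A set $A\subseteq V$ is *fair* if it has at most $\alpha|A|$ vertices of each color. Disjoint unions of fair sets are fair. Hence a partition into fair clusters exists exactly when $V$ is fair, which we assume. Let $\mathrm{OPT}$ be the least cost of such a partition.

The two outside results are the following.

**Fact 1** (Edmonds [12]; see [13]): A maximum-weight matching in a graph on $N$ nodes can be found in time $O(N^3)$. So can a minimum-cost perfect matching, if one exists.

**Fact 2** (Chawla, Makarychev, Schramm, and Yaroslavtsev [14]): Unconstrained correlation clustering on complete unweighted graphs has a polynomial-time $2.06$-approximation algorithm.

### 2.2 Fairlet decomposition

A *fairlet* is a nonempty fair set that cannot be partitioned into smaller fair sets. Thus every fair set splits into fairlets. A *fairlet decomposition* is a partition of $V$ into fairlets. Call a set *rainbow* if its vertices have distinct colors.

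When $\alpha=1/C$, a fair set contains all colors equally often, so the fairlets are the rainbow sets of size $C$.

When $\alpha=1/2$, the fairlets are the rainbow sets of size 2 or 3. These sets are fair, and they cannot be split because singletons are not fair. Conversely, sort a fair set of size $k\ge 2$ by color and deal it round-robin into $\lfloor k/2\rfloor$ piles. Each pile receives 2 or 3 vertices. Each pile is rainbow, because no color occurs more than $\lfloor k/2\rfloor$ times.

### 2.3 The median cost problem

Let the vertices be placed in a metric space $(M,d)$, possibly with repetitions. For a set $P\subseteq V$ and a decomposition $\mathcal P$, define

$$\mathrm{MCOST}(P)=\min_{\mu\in M}\sum_{u\in P}d(u,\mu),\qquad \mathrm{MCOST}(\mathcal P)=\sum_{P\in\mathcal P}\mathrm{MCOST}(P).$$

The *median cost problem* asks for a fairlet decomposition $\mathcal P^*$ of minimum median cost. For a set $S$ of edges, $W(S)$ denotes its weight under $d$.

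**Lemma 1:** *Every nonempty set $P\subseteq V$ satisfies*

$$\sum_{\{u,v\}\subseteq P}d(u,v)\le(|P|-1)\,\mathrm{MCOST}(P).$$

*Equivalently, the average weight of a star spanning $P$, over all centers $r\in P$, is*

$$\frac1{|P|}\sum_{r\in P}\sum_{u\in P}d(u,r)\le 2\Big(1-\frac1{|P|}\Big)\mathrm{MCOST}(P).\tag{1}$$

**Proof:** Let $\mu$ attain $\mathrm{MCOST}(P)$, and sum $d(u,v)\le d(u,\mu)+d(v,\mu)$ over all pairs of distinct vertices of $P$. Each vertex lies in $|P|-1$ pairs. ■

## 3. FAIRLET DECOMPOSITION WITH α-FAIRNESS

Sections 3.1 and 3.2 hold in an arbitrary metric space. The edge labels enter only in Section 3.3.

### 3.1 When α = 1/2

A *rainbow cover* is a graph on $V$ without isolated vertices in which each vertex, together with its neighbors, forms a rainbow set. For example, a spanning star on each fairlet of a decomposition gives a rainbow cover.

**Lemma 2:** *A rainbow cover of minimum weight can be found in polynomial time.*

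**Proof:** Replace each vertex $v$ by $C$ *ports* $v^1,\dots,v^C$ and $C-1$ *plugs*. Join every plug of $v$ to every port of $v$ at cost 0. For each pair $u,v$ of different colors, add a *link* of cost $d(u,v)$ between $u^{c(v)}$ and $v^{c(u)}$.

A set of links is a matching exactly when it gives each vertex at most one neighbor of each color. The plugs can then cover the remaining ports exactly when each vertex has at least one link. So the rainbow covers are precisely the link sets of the matchings that cover all ports.

To find the cheapest such matching, take $L$ larger than the sum of all costs. Give each edge the weight $L\cdot(\text{number of ports it covers})-(\text{its cost})$, and apply Fact 1. ■

**Theorem 1:** *For $\alpha=1/2$, the median cost problem has a $\frac43$-approximation algorithm.*

**Proof:** Compute a minimum-weight rainbow cover $S$. The lightest spanning stars of the fairlets of $\mathcal P^*$ also form a rainbow cover. These fairlets have at most 3 vertices, so (1) gives $W(S)\le\frac43\mathrm{MCOST}(\mathcal P^*)$.

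While some edge of $S$ has both ends of degree at least 2, delete it. This leaves disjoint rainbow stars that cover $V$, each with at least two vertices. Split the vertex set of each star arbitrarily into sets of size 2 or 3. These sets form a fairlet decomposition $\mathcal P$. Using the center of a star as $\mu$ for all of its sets shows that $\mathrm{MCOST}(\mathcal P)\le W(S)$. ■

The running time is $O(C^3n^3)$. The Appendix achieves $O(n^3)$ for every $C$, as in [4].

### 3.2 When α = 1/C

For each color $i$, compute a minimum-cost perfect matching between color $i$ and each other color. The union $S_i$ of these matchings consists of stars whose vertex sets are fairlets. Return the decomposition $\mathcal P$ given by the lightest $S_i$. This is the algorithm of [4, 5], and it runs in time $O(n^3)$.

**Theorem 2:** *For $\alpha=1/C$, this algorithm is a $(2-2/C)$-approximation for the median cost problem.*

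**Proof:** In each fairlet of $\mathcal P^*$, join the vertex of color $i$ to all the others. The resulting graph $S_i^*$ is also a union of perfect matchings between color $i$ and the other colors. Hence

$$\mathrm{MCOST}(\mathcal P)\le W(S_i)\le W(S_i^*)\quad\text{for every } i.$$

By (1), the average of $W(S_i^*)$ over $i$ is at most $(2-2/C)\,\mathrm{MCOST}(\mathcal P^*)$. ■

### 3.3 Application to fair correlation clustering

Let $M=[0,1]^V$ with the $\ell_1$ norm $\|\cdot\|$. Place each vertex $u$ at the indicator vector $\phi(u)$ of the set consisting of $u$ and its positive neighbors. Thus $d(u,v)=\|\phi(u)-\phi(v)\|$. The algorithm has two steps.

1. Compute a fairlet decomposition $\mathcal P$ for this metric. Separately, compute an unconstrained clustering $\mathcal K$ of the input graph.
2. For each $P\in\mathcal P$ in turn, move all of $P$ into the current cluster of a member $r\in P$. Choose $r$ to minimize the resulting cost.

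Moving one fairlet does not split another. Every final cluster is therefore a union of fairlets, and so it is fair. Let $\mathrm{neg}(P)$ be the number of negative edges inside $P$.

**Lemma 3:** *Whatever the current clustering is, moving $P$ increases its cost by at most $2\,\mathrm{MCOST}(P)+\mathrm{neg}(P)$.*

**Proof:** Edges with no end in $P$ are unaffected. After the move, the edges inside $P$ cost $\mathrm{neg}(P)$. It remains to consider the edges between $P$ and $V\setminus P$.

For $u\in P$, let $a_u$ and $x_u$ be the restrictions to $V\setminus P$ of $\phi(u)$ and of the indicator vector of the current cluster of $u$. Before the move, these edges cost $\sum_{u\in P}\|a_u-x_u\|$. If $P$ joins the cluster of $r$, they cost

$$\sum_{u\in P}\|a_u-x_r\|\le\sum_{u\in P}d(u,r)+|P|\cdot\|a_r-x_r\|.$$

Average over $r\in P$. The first term on the right becomes at most $2\,\mathrm{MCOST}(P)$ by (1). The second becomes exactly the cost of these edges before the move. The best $r$ does at least as well as the average. ■

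**Theorem 3:** *Suppose that every fairlet has $s$ or $s+1$ vertices, where $s\ge1$. If Step 1 uses a $\gamma$-approximation for the median cost problem and a $\rho$-approximation for unconstrained correlation clustering, then the output costs at most $(\rho+5\gamma+2)\,\mathrm{OPT}$.*

**Proof:** Fix an optimal fair clustering $\mathcal K^*$. Let $y_u$ be the indicator vector of the cluster of $u$ in $\mathcal K^*$. Then $e_u=\|\phi(u)-y_u\|$ counts the disagreements at $u$, so $\sum_u e_u=2\,\mathrm{OPT}$.

Split each cluster of $\mathcal K^*$ into fairlets and use its indicator vector as their center. This gives a decomposition of median cost at most $2\,\mathrm{OPT}$. Therefore

$$\mathrm{MCOST}(\mathcal P)\le2\gamma\,\mathrm{OPT}.\tag{2}$$

Let $t$ be the number of pairs that share a fairlet of $\mathcal P$ but are separated by $\mathcal K^*$. A negative edge inside a fairlet is either such a pair or a disagreement of $\mathcal K^*$. Hence $\sum_{P\in\mathcal P}\mathrm{neg}(P)\le t+\mathrm{OPT}$.

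The clusters of $\mathcal K^*$ are disjoint and have at least $s$ vertices each. So each of the $t$ pairs $\{u,v\}$ satisfies

$$2s\le\|y_u-y_v\|\le e_u+d(u,v)+e_v .$$

Sum this over the $t$ pairs. Each vertex occurs in at most $s$ of them, and by Lemma 1 their distances total at most $s\,\mathrm{MCOST}(\mathcal P)$. Thus $2st\le 2s\,\mathrm{OPT}+s\,\mathrm{MCOST}(\mathcal P)$, and (2) gives $t\le(1+\gamma)\,\mathrm{OPT}$.

Finally, $\mathrm{COST}(\mathcal K)\le\rho\,\mathrm{OPT}$, since dropping the fairness constraint cannot raise the optimum. By Lemma 3, the output costs at most

$$\mathrm{COST}(\mathcal K)+2\,\mathrm{MCOST}(\mathcal P)+t+\mathrm{OPT}\le(\rho+5\gamma+2)\,\mathrm{OPT}.\qquad\blacksquare$$

Take $\rho=2.06$ from Fact 2. Theorem 1 supplies $\gamma=4/3$ with $s=2$, and Theorem 2 supplies $\gamma=2$ with $s=C$.

**Corollary 1:** *For $\alpha=1/2$, fair correlation clustering has a $10.73$-approximation algorithm.*

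**Corollary 2:** *For $\alpha=1/C$, fair correlation clustering has a $14.06$-approximation algorithm.*

The sharp constant in Fact 2 is not essential. Any $\rho\le74$ already gives both clustering ratios of [4].

## 4. PROPORTIONAL FAIRNESS

Now suppose that there are two colors in the ratio $1:m$ for a positive integer $m$, and call a set fair if it has the same ratio. A fairlet then has one vertex of color 1 and $m$ vertices of color 2. Disjoint unions of fair sets are still fair, so Section 3.3 applies unchanged with $s=m+1$.

As in [4, 9], assign $m$ vertices of color 2 to each vertex of color 1 at minimum total distance. This is a perfect matching problem with $m$ copies of each vertex of color 1. By Lemma 1, the assignment given by $\mathcal P^*$ costs at most $m\,\mathrm{MCOST}(\mathcal P^*)$. Hence we may take $\gamma=m$ in Theorem 3.

**Corollary 3:** *For two colors in the ratio $1:m$, fair correlation clustering has a $(5m+4.06)$-approximation algorithm.*

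This implies the ratio $O(\min\{m^2,m\log n\})$ in Corollary 4 of [4]. The separate connection between median cost and capacitated star covers (Theorem 6 and Corollary 3 of [4]) is neither used nor reproved here. For two colors, a constant ratio is known through a longer argument [10].

## 5. CONCLUSIONS

Averaging over the center of a star gives both median-cost guarantees of [4]. The same average bounds the cost of gathering a fairlet into one cluster. Together these steps give a direct proof of the main result of [4], with clustering ratios that are smaller and do not grow with the number of colors.

## APPENDIX

### A. THE RATIO 4/3 WITH BIPARTITE MATCHING ONLY

Here we keep the 2-factor approach of [3, 4] and give a shorter proof of its key step, Lemma 4 of [4]. A cycle of length 2 is understood to have two parallel edges.

**Lemma 4:** *Consider a cycle with nonnegative edge weights in which adjacent vertices have different colors. One can delete edges carrying at least a third of its weight so that every remaining component is a rainbow path on 2 or 3 vertices.*

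**Proof:** In an even cycle, delete the heavier of the two perfect matchings.

Otherwise, let the vertices in cyclic order be $v_j$, with indices modulo $2h+1$. Go around the cycle in steps of two, setting $w_k=v_{2k}$ and $f_k=v_{2k}v_{2k+1}$. These sequences list every vertex and every edge once. Call $k$ a *break* if $c(w_{k-1})\ne c(w_k)$. At a break, deleting $f_k,\dots,f_{k+h-1}$ leaves the rainbow path $v_{2k-2}v_{2k-1}v_{2k}$ and $h-1$ single edges.

No color occurs more than $h$ times on the cycle. So cutting the circle of indices just before each break gives intervals of at most $h$ indices. While there are at least four intervals, take two disjoint pairs of adjacent intervals. One pair has at most $h$ indices in total; merge it.

At most three intervals remain, so the edges $f_k$ indexed by one of them carry at least a third of the weight. That interval starts at a break and has at most $h$ indices. The deletion at this break removes all of its edges. ■

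Find a permutation $\pi$ of $V$ with $c(\pi(v))\ne c(v)$ for all $v$ that minimizes $Z=\sum_v d(v,\pi(v))$. This is one bipartite matching problem. Permuting each fairlet of $\mathcal P^*$ cyclically shows, by Lemma 1, that $Z\le2\,\mathrm{MCOST}(\mathcal P^*)$.

Apply Lemma 4 to each cycle of $\pi$. The resulting paths are stars, so their vertex sets form a fairlet decomposition of median cost at most $\frac23Z\le\frac43\mathrm{MCOST}(\mathcal P^*)$. The total running time is $O(n^3)$.
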